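# LOGARITHMIC SPLICING COMPLEXITY OF CVAR BASED POLICY LEARNING AT ALL RISK LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk sensitive offline policy learning trades average welfare against the conditional value at risk (CVaR) of the conditional mean outcome, for one chosen weight and one risk level α. We ask what it takes for a single policy to compete with a class Π at all weights and levels, with regret at level α scaled by α. Such a policy must in general leave Π. We therefore study *k-splices*, which are arbitrary functions of a given outcome regression and of k members of Π. We assume that the regression has a known sup-norm error bound r and that conditional mean outcomes have bounded densities.

Our main lower bound covers **every infinite class** with finite Hamming entropy integral κ(Π), after adding one covariate that the class ignores. For some environment and regression, every k-splice has regret $\Omega(re^{-k})$, provided $e^{-k}\gtrsim r$. For linear rules the bound holds with 2 in place of e and without the added covariate. Conversely, under unconfoundedness, overlap, bounded rewards and the usual product rate for the nuisances, we learn a k-splice with regret $O(r2^{-k}+r^2+(1+\kappa(\Pi))n^{-1/2})$ from n samples. Neither base, 2 or e, can be improved in general. At $r=n^{-1/4}$, root-n regret at all levels, with no welfare sacrifice beyond that order, thus takes $\Theta(\log n)$ members in the worst case. For linear rules it takes $\frac14\log_2n+O(1)$.

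## 1 INTRODUCTION

An agency that learns a treatment rule from past records usually cares about both the average outcome and the people who fare worst. Anonymous (n.d.), called the source paper below, formalizes this through the covariate-conditional average policy effect (CAPE). Its objective puts weight λ on the mean of the CAPE and weight 1−λ on its α-level CVaR. For each fixed pair (λ, α), its Theorem 4.3 gives regret of order $(\lambda+(1-\lambda)/\alpha)\kappa(\Pi)n^{-1/2}$. Each pair has its own policy, and the experiments chart how much welfare is given up to protect the lower tail. That paper ends by asking how to maximize welfare under a CVaR constraint.

A much stronger result would be one policy that meets this guarantee for every pair. This is conceivable because risk is measured on conditional means: taking the best action at each covariate is optimal for all these objectives. However, acting greedily on a regression with error r can lose order r, and the source paper allows r to be nearly $n^{-1/4}$. Members of Π can be compared at rate $n^{-1/2}$, but none of them need be good at all levels.

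This suggests combining the regression with several members of Π. We determine how many are needed.

### 1.1 Our Contributions

**A lower bound for every infinite class.** Let Π be infinite with κ(Π) < ∞, and add one covariate that Π ignores. For a worst-case regression with error r, every combination of the regression with k members has regret $\Omega(re^{-k})$, as long as $e^{-k}\gtrsim r$ (Theorem 3.3). This holds even with unlimited data. For linear rules the base is 2.

**A matching learner.** Under the assumptions of Section 2, each added member halves the approximation term in the regret bound, and sampling errors do not accumulate across members (Theorem 4.4). At the source paper's nuisance rates, $O(\log n)$ members give its order of regret for all (λ, α) at once. This also solves its constrained problem up to $O(n^{-1/2})$, with a policy that may lie outside Π.

**Sharpness.** Unions of many intervals approach the base e. Also, guarantees that hold at all levels together must pay a factor $\sqrt{\log\log(1/\alpha)}$ as α → 0, matching the leading term of our bound (Section 5).

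### 1.2 Related Works

**Risk sensitive policy learning.** Qi et al. (2023), Fan et al. (2025) and Wan et al. (2026) learn policies for a chosen risk criterion. Burgh & Melo (2026) obtain the minimax rate $\sqrt{V/(\alpha n)}$ at one level, up to logarithms, for VC dimension V and known conditional welfare. Kallus (2023) shows that a density bound makes regression error second order in CVaR estimation. Lemma 4.1 adapts his argument.

**One solution for many objectives.** Comparing CVaR at all levels is the generalized Lorenz order of Shorrocks (1983). Omnipredictors (Gopalan et al., 2022) serve many losses through a separate post-processing for each. Portfolios (Gupta et al., 2023) are menus that contain a good solution for each objective. We deploy one policy, and Proposition 3.4 shows that menus can need exponentially more members.

**Multi-group learning.** Our algorithm reduces the problem to multi-group learning (Rothblum & Yona, 2021) with nested groups. The idea of repairing a rule where it is beaten comes from Tosh & Hsu (2022) and Globus-Harris et al. (2022). Tosh and Hsu bound the length of their decision list by $O(1/\delta)$ at accuracy δ. The closest work, Deng & Hsu (2024), obtains near-optimal rates for hierarchical groups using a tree with one node per group. Okoroafor (2026) studies optimal sample complexity with an empirical risk minimization oracle. To our knowledge, both the length $O(\log(1/\delta))$ for nested groups and its necessity are new.

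## 2 PRELIMINARIES

We observe n i.i.d. copies of $(X,A,Y)$, with actions in $\mathcal A=[M]$, potential rewards $Y(a)$ and propensity score $\pi_0$. Write $\mu_a(x)=\mathbb E[Y(a)\mid X=x]$. The class Π consists of deterministic policies, and the CAPE of π is $\mu_\pi(x)=\mu_{\pi(x)}(x)$. For a randomized policy ρ we set $\mu_\rho=\sum_a\rho(a\mid\cdot)\mu_a$.

Let $N_H(u,\Pi)$ be the largest u-covering number of Π in normalized Hamming distance over finite samples. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(u^2,\Pi)}\,du$ (Zhou et al., 2023).

**Assumption 2.1 (Regularity).** We have $Y=Y(A)$ and $(Y(a))_a\perp\!\!\!\perp A\mid X$. For all a and x, $\pi_0(a\mid x)\ge\varepsilon>0$ and $Y(a)\in[0,1]$.

**Assumption 2.2 (Nuisance estimates).** We are given $\hat\mu_a\in[0,1]$ and $\hat\pi_0\ge\varepsilon$, fitted on separate data, and a number r > 0 such that $\max_a|\hat\mu_a(X)-\mu_a(X)|\le r$ almost surely.

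We condition on these estimates and write
$$b=\mathbb E\max_a\Big|\Big(1-\frac{\pi_0(a\mid X)}{\hat\pi_0(a\mid X)}\Big)\big(\hat\mu_a(X)-\mu_a(X)\big)\Big|.$$
Known propensities give b = 0. Assumption 3.2 of the source paper, imposed on each action, gives $b=o_p(n^{-1/2})$ and permits $r=n^{-1/4}$ with probability tending to one.

**Assumption 2.3 (Bounded density).** For every π ∈ Π, the law of $\mu_\pi(X)$ has a density bounded by $\bar F$.

The source paper bounds this density at the one quantile it targets. We target all quantiles.

### 2.1 Simultaneous Regret and Splices

For α ∈ (0,1], the policy CVaR is
$$\mathcal V_\alpha(\rho)=\sup_\beta\Big\{\beta-\frac1\alpha\mathbb E(\beta-\mu_\rho(X))_+\Big\},$$
and the welfare is $\mathcal Q=\mathcal V_1$. Put $\mathcal U_{\lambda,\alpha}=\lambda\mathcal Q+(1-\lambda)\mathcal V_\alpha$ and $R_{\lambda,\alpha}(\rho)=\sup_{\pi\in\Pi}\mathcal U_{\lambda,\alpha}(\pi)-\mathcal U_{\lambda,\alpha}(\rho)$.

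**Definition 2.4 (Simultaneous regret).** $R_{\rm all}(\rho)=\sup_{0<\alpha\le1}\alpha R_{0,\alpha}(\rho)$.

This scaling reproduces that of the source paper, since
$$R_{\lambda,\alpha}(\rho)\le\Big(\lambda+\frac{1-\lambda}\alpha\Big)R_{\rm all}(\rho)\qquad\text{for all }\lambda\in[0,1],\ \alpha\in(0,1].\tag{1}$$

**Definition 2.5 (Splice).** A *k-splice* is a policy of the form
$$\rho(x)=f\big(\hat\mu_1(x),\dots,\hat\mu_M(x),\pi_1(x),\dots,\pi_k(x)\big),$$
with *members* $\pi_1,\dots,\pi_k\in\Pi$. The measurable map f is unrestricted and may return a distribution over actions.

The greedy policy is a 0-splice, and each element of Π is a 1-splice.

## 3 LOWER BOUND ON THE NUMBER OF POLICIES

We divide the population into strata ordered by baseline outcome. Each stratum offers a gain that the regression cannot see and one member of Π can collect. Higher strata are larger, so gains collected lower down cannot fully compensate for missing them.

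**Definition 3.1 (Paired design).** Fix consecutive *strata* $I_j=(\alpha_{j-1},\alpha_j]\subset[0,1]$ for $j\in[J]$. A *paired design of width w* consists of actions $a_{jh}$ and a map ξ from $[0,1]\times[w]\times\{0,1\}$ to the covariate space. The point $\xi(u,h,z)$ must determine u, and must also determine (h, z) when u lies in a stratum.

For $u\in I_j$, action a is *good* at $\xi(u,h,z)$ if $\mathbb 1\{a=a_{jh}\}=z$. A policy π *splits* the cell (j, h) if $\pi(\xi(u,h,0))\ne\pi(\xi(u,h,1))$ for some $u\in I_j$. We require that:

1. every member of Π splits at most w cells;
2. for each j, some $\pi^j\in\Pi$ takes a good action at every $\xi(u,h,z)$ with $u\in I_j$.

The *extension* of Π is the same class acting on $\mathcal X\times[0,1]$ and ignoring the last coordinate. *Linear rules* are the two-action policies $1+\mathbb 1\{\gamma^\top x>\theta\}$ on $[0,1]^d$.

**Lemma 3.2.** *For any strata, the extension of every infinite class with κ(Π) < ∞ has a paired design. Linear rules have one of width 1, without extension.*

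The proof, in Appendix C.1, uses the fact that VC classes alternate boundedly along indiscernible sequences. This fact comes from model theory (Simon, 2015, Chapter 2), and we prove the version we need.

**Theorem 3.3 (Lower bound).** *Fix r > 0, an integer k ≥ 0 and a closed interval $I\subset[0,1]$ of length ℓ. In each case below there are an environment and nuisance estimates satisfying Assumptions 2.1–2.3, with ε = 1/M, b = 0 and $\bar F=3$, for which every k-splice ρ obeys the stated bound.*

*(a) If Π is the extension of an infinite class with κ(Π) < ∞, and $\ell e^{-k}\ge72r$, then*
$$\sup_{\alpha\in I,\,\alpha>0}\alpha R_{0,\alpha}(\rho)\ge\frac{\ell\,r\,e^{-k}}{34}.$$

*(b) If Π is the class of linear rules, and $\ell2^{-k}\ge16r$, then*
$$\sup_{\alpha\in I,\,\alpha>0}\alpha R_{0,\alpha}(\rho)\ge\frac{\ell\,r\,2^{-k}}8.$$

The splice may be chosen with full knowledge of the environment. Since I is arbitrary, the difficulty does not come from very small α.

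The same construction shows that learning a separate member for each level can require many more members.

**Proposition 3.4 (Menus).** *Let Π be as in (a) or (b), and let δ > 0. There is an environment satisfying Assumptions 2.1 and 2.3, with $\bar F=3$, with the following property. Any subset of Π that contains, for each α, a policy with $\alpha R_{0,\alpha}\le\delta$ has at least $\lfloor\delta^{-1/4}/4\rfloor$ elements.*

Both results are proved in Appendix B.1.

## 4 RISK SENSITIVE POLICY LEARNING AT ALL LEVELS

### 4.1 Reduction to Nested Groups

Let $\hat\mu_{\max}=\max_a\hat\mu_a$, and let $\hat a(x)$ be the first maximizing action. A deterministic policy ρ is *admissible* if $\hat\mu_{\rho(x)}(x)\ge\hat\mu_{\max}(x)-2r$ for all x. For π ∈ Π, let $\pi^\sharp$ follow π where π meets this inequality and follow $\hat a$ elsewhere. Put $\Pi^\sharp=\{\pi^\sharp:\pi\in\Pi\}\cup\{\hat a\}$.

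A *lower set* is a set $\{\hat\mu_{\max}\le t\}$ or $\{\hat\mu_{\max}<t\}$. All admissible policies have nearly the same CAPE, so lower sets approximate all their lower tails.

**Lemma 4.1.** *Under Assumption 2.2, let ρ be admissible, let π ∈ Π, and let β be the α-quantile of $\mu_\pi(X)$. There is a lower set G with $P(G)\le\alpha$ such that*
$$\alpha\big(\mathcal V_\alpha(\pi)-\mathcal V_\alpha(\rho)\big)\le P\big[\mathbb 1_G(\mu_{\pi^\sharp}-\mu_\rho)\big]+4r\,P\big(|\mu_\pi-\beta|<4r\big).$$
*Under Assumption 2.3, the last term is at most $32\bar Fr^2$.*

We estimate the first term with the standard doubly robust scores
$$\Gamma_a=\hat\mu_a(X)+\frac{\mathbb 1\{A=a\}}{\hat\pi_0(a\mid X)}\big(Y-\hat\mu_a(X)\big),\qquad\Gamma_\rho=\Gamma_{\rho(X)}.$$
Fix Δ ∈ (0,1). Set $L=1+\kappa(\Pi)^2+\log(1/\Delta)$ and $\underline\alpha=L\log(en)/n$, and suppose $\underline\alpha\le1$. With $\bar p=\max(p,\underline\alpha)$, define
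$$\psi(p)=\sqrt{\bar p\,\big(L+\log\log(e/\bar p)\big)/n}.$$

**Lemma 4.2.** *Under Assumptions 2.1 and 2.2, there is a universal $C_0\ge1$ such that, with probability at least 1−Δ, every lower set G satisfies*
$$\sup_{\rho\in\Pi^\sharp}\big|(P_n-P)[\mathbb 1_G\Gamma_\rho]\big|\le\frac{C_0}\varepsilon\psi(P_n(G)),\qquad\psi(P_n(G))\le C_0\,\psi(P(G)).$$

### 4.2 Spliced Policy Learning

Let $z_1<\dots<z_N$ be the distinct values of $\hat\mu_{\max}(X_i)$. Put $G_0=\emptyset$, $G_N=\mathcal X$, and $G_j=\{\hat\mu_{\max}\le z_j\}$ for 0 < j < N. Define
$$\eta_j=\frac{C_0}{\varepsilon}\psi(P_n(G_j)),\qquad S_\pi(j)=P_n[\mathbb 1_{G_j}\Gamma_{\pi^\sharp}],\qquad S^*(j)=\max_{\pi\in\Pi}S_\pi(j).$$
Computing $S^*$ takes at most n ordinary empirical welfare maximizations over Π, which we assume are solved exactly.

A *schedule* is a map $\sigma:[N]\to\Pi^\sharp$. Its policy $\rho_\sigma$ follows σ(j) on $G_j\setminus G_{j-1}$. An index i is a *switch* if $\sigma(i)\ne\sigma(i+1)$. We charge each switch for the sampling error it may introduce, and define the charged value and the *shortfall* by
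$$T_\sigma(j)=P_n[\mathbb 1_{G_j}\Gamma_{\rho_\sigma}]-2\sum_{\text{switches }i<j}\eta_i,\qquad s_\sigma(j)=S^*(j)-T_\sigma(j).$$
Call j *active* if $s_\sigma(j)>16\eta_j$. Let W(σ) be the largest shortfall at an active index, or 0 if no index is active.

**Algorithm 1 (Spliced risk sensitive learning).** Start with $\sigma\equiv\hat a$. Repeat the following k times, stopping early if W(σ) = 0.

1. Let $j_1$ be the **first** index with $s_\sigma(j_1)\ge W(\sigma)/2$.
2. Choose π ∈ Π with $S_\pi(j_1)=S^*(j_1)$.
3. Let $j_0$ be the last index in $\{0,\dots,j_1-1\}$ with $S_\pi(j_0)\le T_\sigma(j_0)$.
4. Set $\sigma(j)=\pi^\sharp$ for $j_0<j\le j_1$.

Return $\hat\pi_k=\rho_\sigma$.

The output is a deterministic, admissible k-splice. Before $j_1$ the shortfall is already below half its maximum. After $j_1$, every lower set inherits the gain from the repair. One member therefore halves the worst shortfall, up to the charge for two switches.

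**Lemma 4.3 (Halving).** *If a round changes σ to σ′, then*
$$W(\sigma')\le\min\Big\{\tfrac12W(\sigma)+4\eta_N,\ \tfrac34W(\sigma)\Big\}.$$

### 4.3 Main Regret Analysis

**Theorem 4.4.** *Suppose Assumptions 2.1–2.3 hold, κ(Π) < ∞ and $\underline\alpha\le1$. With probability at least 1−Δ, the following hold for a universal constant C.*

*(a) For every k ≥ 0,*
$$R_{\rm all}(\hat\pi_k)\le2^{1-k}r+\frac C\varepsilon\sqrt{\frac Ln}+4b+32\bar Fr^2.$$

*(b) For every $k\ge\log_{4/3}n$ and every $\alpha\in[\underline\alpha,1]$,*
$$R_{0,\alpha}(\hat\pi_k)\le\frac C\varepsilon\sqrt{\frac{L+\log\log(e/\alpha)}{\alpha n}}+\frac{2b+32\bar Fr^2}\alpha.$$

**Corollary 4.5.** *Let Π be as in Theorem 3.3(a) or (b). Fix Δ, ε ≤ 1/M and $\bar F\ge3$. Consider all instances of Assumptions 2.1–2.3 with a given $r\in[n^{-1/2},n^{-1/4}]$ and with $b=O(n^{-1/2})$.*

*Algorithm 1 with $k=\lceil\log_2(r\sqrt n)\rceil$ has $R_{\rm all}=O(n^{-1/2})$ with probability at least 1−Δ. Any learner that returns k-splices and has this guarantee needs*
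$$k\ge\log(r\sqrt n)-O(1).$$
*For linear rules it needs $k\ge\log_2(r\sqrt n)-O(1)$.*

Both proofs are in Appendix B.2. By (1), this one policy has root-n regret for every (λ, α). At $r=n^{-1/4}$ it uses about $\frac14\log_2n$ members, whereas a menu can need order $n^{1/8}$.

**Remark 4.6 (The constrained problem).** For any α and c such that some member of Π has $\mathcal V_\alpha\ge c$, the policy of Corollary 4.5 satisfies
$$\mathcal V_\alpha(\hat\pi_k)\ge c-O(n^{-1/2}/\alpha),\qquad\mathcal Q(\hat\pi_k)\ge\sup_{\pi\in\Pi}\mathcal Q(\pi)-O(n^{-1/2}).$$
It is thus nearly feasible for problem (10) of the source paper, and it competes with the *unconstrained* welfare optimum.

## 5 SHARPNESS OF THE BOUNDS

Theorem 3.3(b) shows that the base 2 in Theorem 4.4 cannot be increased. The base e in Theorem 3.3(a) cannot be decreased either. Let $\Pi_w$ consist of the two-action policies on [0,1] determined by the parity of $\sum_{i\le w}\mathbb 1\{x>t_i\}$, for cut points $t_i\in[0,1]$. This class is infinite and has finite VC dimension, so $\kappa(\Pi_w)<\infty$.

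**Proposition 5.1.** *For every c ∈ (1, e) there is a w with the following property. For $\Pi_w$ or its extension, under Assumptions 2.1–2.3, and for every k > w, some k-splice has*
$$R_{\rm all}\le2r\,c^{\,w-k}+32\bar Fr^2.$$

The iterated logarithm in Theorem 4.4(b) is necessary for every learner, whatever form its output takes.

**Proposition 5.2.** *Let Π consist of the two constant policies on [0,1]. Fix an integer K ≥ 16 and let n be large enough. For every learner $\hat\pi$ there is an instance of Assumptions 2.1–2.3, with ε = 1/2, b = 0, $\bar F=4$ and $r=O_K(n^{-1/2})$, on which*
$$\mathbb P\Big(R_{0,\alpha}(\hat\pi)\ge\frac1{80}\sqrt{\frac{\log K}{\alpha n}}\ \text{ for some }\alpha\ge16^{-K}\Big)\ge\frac12.$$

The proofs are in Appendices B.3 and B.4.

## REFERENCES

Anonymous. Sample complexity of CVaR based risk sensitive policy learning. Manuscript under review, n.d.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.

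J. Burgh and E. Melo. Risk-averse welfare maximization via marginal treatment effects. arXiv:2609.30617, 2026.

S. Deng and D. Hsu. Multi-group learning for hierarchical groups. *ICML*, 2024.

Y. Fan, Y. Qi, and G. Xu. Policy learning with α-expected welfare. Preprint, 2025.

I. Globus-Harris, M. Kearns, and A. Roth. An algorithmic framework for bias bounties. *FAccT*, 2022.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 2023.

P. Okoroafor. Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916, 2026.

Z. Qi, J.-S. Pang, and Y. Liu. On robustness of individualized decision rules. *JASA*, 2023.

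F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society*, 1930.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 2002.

G. Rothblum and G. Yona. Multi-group agnostic PAC learnability. *ICML*, 2021.

A. F. Shorrocks. Ranking income distributions. *Economica*, 1983.

P. Simon. *A Guide to NIP Theories*. Cambridge University Press, 2015.

C. Tosh and D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*, 2022.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Wan, Y. Li, and X. Wu. Pessimistic offline policy learning under general risk functionals: A distributional approach. arXiv:2605.15620, 2026.

Z. Zhou, S. Athey, and S. Wager. Offline multi-action policy learning: Generalization and optimization. *Operations Research*, 2023.

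## A NOTATION

We write $[n]=\{1,\dots,n\}$ and $t_+=\max(t,0)$. The symbols P and $P_n$ denote population and sample averages. Logarithms without a base are natural. The α-quantile of a distribution function F is $\inf\{t:F(t)\ge\alpha\}$. The letter C denotes universal constants that may change between lines. Suprema of empirical processes are assumed measurable. The standard facts (H1)–(H5) are stated in Appendix D.

## B DEFERRED PROOFS OF THE MAIN RESULTS

### B.1 Proof of Theorem 3.3 and Proposition 3.4

**The environment.** Take consecutive strata of lengths $\ell_j\ge8r$, starting at the left end of I, and a paired design from Lemma 3.2. The lengths are chosen below. On $I_j$ put
$$\chi(u)=16t^2(1-t)^2,\qquad t=(u-\alpha_{j-1})/\ell_j,$$
and set χ = 0 outside the strata. Then $0\le\chi\le1$. On $I_j$, the function χ has average 8/15 and satisfies $|\chi'|\le4/\ell_j$.

Let U, H, Z be independent and uniform on [0,1], [w] and {0,1}, and set $X=\xi(U,H,Z)$. Actions are uniformly randomized with known propensities. Rewards are Bernoulli, with
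$$\mu_a(X)=U+r\chi(U)\mathbb 1\{a\text{ is good at }X\},\qquad\hat\mu_a(X)=U.$$

The map $\Phi(u)=u+r\chi(u)$ has derivative at least 1/2 and fixes 0, 1 and every $\alpha_j$. So the means lie in [0,1], and Φ(U) has density at most 2. For deterministic π we have $\mu_\pi(X)\in\{U,\Phi(U)\}$, so $\mu_\pi(X)$ has density at most 3. All the assumptions hold.

**The regret of a splice.** Every policy has $U\le\mu_\rho(X)\le\Phi(U)$. Hence $\mu_\rho\le\alpha_j$ on $\{U\le\alpha_j\}$ and $\mu_\rho\ge\alpha_j$ elsewhere. By (H1),
$$\alpha_j\mathcal V_{\alpha_j}(\rho)=\frac{\alpha_j^2}2+\sum_{i\le j}\mathbb E\big[(\mu_\rho(X)-U)\mathbb 1\{U\in I_i\}\big].$$

Put $g_i=4r\ell_i/15$. A cell of stratum i contributes at most $2g_i/w$ to this sum. It contributes exactly $g_i/w$ if the policy does not depend on Z there, because each action is good for exactly one value of Z.

The policy $\pi^j$ splits all w cells of stratum j, and hence no other cell. It collects $2g_j$ from stratum j and $g_i$ from every other stratum i.

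Now let ρ be a k-splice. Let $p_i$ be the fraction of cells in stratum i that are split by at least one of its members. On an unsplit cell, neither the regression nor any member depends on Z, so ρ does not either. Thus ρ collects at most $(1+p_i)g_i$ from stratum i. Comparing ρ with $\pi^j$, and using condition 1 of Definition 3.1, gives
$$\alpha_jR_{0,\alpha_j}(\rho)\ge g_j-\sum_{i\le j}p_ig_i,\qquad\sum_ip_i\le k.\tag{2}$$

**Part (b).** Take $J=k+1$ and $\ell_j=\ell2^{j-k-2}$. These lengths sum to less than ℓ, and each is at least 8r. Since w = 1, each $p_j$ is 0 or 1, so some $p_j$ is 0. For that j, (2) gives
$$\alpha_jR_{0,\alpha_j}(\rho)\ge g_j-\sum_{i<j}g_i=g_1=\tfrac2{15}\ell r2^{-k}\ge\tfrac18\ell r2^{-k}.$$

**Part (a).** Take
$$J=\lceil3e^{k/2}\rceil-2,\qquad\ell_j=\frac{\ell}{(J+1-j)(J+2-j)}.$$
These lengths increase with j and sum to less than ℓ. Also $\ell_1\ge\ell e^{-k}/9\ge8r$, and
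$$\sum_{j<J}\Big(1-\frac{g_j}{g_{j+1}}\Big)=\sum_{i=3}^{J+1}\frac2i\ge2\log\frac{J+2}3\ge k.$$

Let $\delta=\max_j\alpha_jR_{0,\alpha_j}(\rho)$ and $B_j=\sum_{i\le j}p_ig_i$. By (2), $B_j\ge g_j-\delta$. Summation by parts yields
$$k\ge\sum_jp_j=\frac{B_J}{g_J}+\sum_{j<J}B_j\Big(\frac1{g_j}-\frac1{g_{j+1}}\Big)\ge1+\sum_{j<J}\Big(1-\frac{g_j}{g_{j+1}}\Big)-\frac\delta{g_1}\ge1+k-\frac\delta{g_1}.$$
Therefore $\delta\ge g_1\ge\frac4{135}\ell re^{-k}\ge\frac1{34}\ell re^{-k}$.

**Proposition 3.4.** Let $J=\lfloor\delta^{-1/4}/4\rfloor$, which we may assume is positive. Take I = [0,1], $r=\sqrt\delta$ and $\ell_j=12j\sqrt\delta$. The lengths sum to less than 1, and $g_j=3.2j\delta$. Put $g_0=0$.

A member of Π is a 1-splice. If it has $\alpha_jR_{0,\alpha_j}\le\delta$, then (2) gives
$$g_j-\delta\le p_jg_j+(1-p_j)g_{j-1},$$
which forces $p_j>1/2$. This can hold for only one j, so J different members are needed. ∎

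### B.2 Proof of Theorem 4.4 and Corollary 4.5

Work on the event of Lemma 4.2. Since $\mathbb E[\Gamma_a\mid X]-\mu_a=(1-\pi_0/\hat\pi_0)(\hat\mu_a-\mu_a)$, every deterministic policy ρ and every set G satisfy
$$\big|P[\mathbb 1_G(\Gamma_\rho-\mu_\rho)]\big|\le b.\tag{3}$$

**From shortfall to regret.** Fix a schedule σ and a lower set G. Choose j so that G and $G_j$ contain the same sample points, and put $j'=\min(j+1,N)$. Then $G_{j'-1}\subseteq G\subseteq G_{j'}$, so
$$\mathbb 1_G\Gamma_{\rho_\sigma}=\mathbb 1_G\Gamma_{\sigma(j')}+\sum_{\text{switches }i<j'}\mathbb 1_{G_i}\big(\Gamma_{\sigma(i)}-\Gamma_{\sigma(i+1)}\big).$$
Apply Lemma 4.2 to each term. The charges in $T_\sigma(j)$ cover all switches except possibly i = j. Hence
$$P[\mathbb 1_G\Gamma_{\rho_\sigma}]\ge T_\sigma(j)-3\eta_j.$$
We also have $P[\mathbb 1_G\Gamma_{\pi^\sharp}]\le S^*(j)+\eta_j$ for every π ∈ Π, and $s_\sigma(j)\le W(\sigma)+16\eta_j$. Together with (3), these give
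$$P[\mathbb 1_G(\mu_{\pi^\sharp}-\mu_{\rho_\sigma})]\le W(\sigma)+20\eta_j+2b.$$

If $P(G)\le\alpha$, then $\eta_j\le C_0^2\psi(\alpha)/\varepsilon$ by Lemma 4.2 and the monotonicity of ψ (Appendix C.3). Write $W_k$ for the value of W after k rounds. Lemma 4.1 now gives, for all α and k,
$$\alpha R_{0,\alpha}(\hat\pi_k)\le W_k+C\psi(\alpha)/\varepsilon+2b+32\bar Fr^2.\tag{4}$$

**Part (a).** Every action satisfies $\mu_a\le\mu_{\hat a}+2r$. So Lemma 4.2 and (3) give $W_0\le2r+2b+2\eta_N$. By Lemma 4.3,
$$W_k\le2^{-k}W_0+8\eta_N\le2^{1-k}r+2b+10\eta_N.$$
Substitute this into (4), and use $\eta_N=C_0\psi(1)/\varepsilon$ and $\psi(\alpha)\le\psi(1)=\sqrt{L/n}$.

**Part (b).** Since $|\Gamma_a|\le2/\varepsilon$, we have $W_0\le4/\varepsilon$. For $k\ge\log_{4/3}n$, Lemma 4.3 gives $W_k\le4/(\varepsilon n)$. A nonzero value of W exceeds $16\eta_0\ge16/(\varepsilon n)$. So $W_k=0$, and (4) gives the claim.

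**Corollary 4.5.** The upper bound follows from (a). For the lower bound, suppose the guarantee is $R_{\rm all}\le Dn^{-1/2}$. Let $k_0$ be the largest integer with
$$e^{-k_0}\ge\max(72,35D)/(r\sqrt n),$$
so that $k_0=\log(r\sqrt n)-O(1)$. We may assume $k_0\ge0$. Since $1/(r\sqrt n)\ge r$, Theorem 3.3(a) applies with ℓ = 1. On its instance, every splice with at most $k_0$ members has $R_{\rm all}>Dn^{-1/2}$. For linear rules, replace e by 2 and use Theorem 3.3(b). ∎

### B.3 Proof of Proposition 5.1

Choose an integer m ≥ 3 with $(m-1)(m-2)/m^2\ge\log c$, and put $w=m^2-1$.

A finite set $\mathcal T$ of cut points divides [0,1] into intervals. Let $\rho_{\mathcal T}$ choose, among the actions with $\hat\mu_a\ge\hat\mu_{\max}-2r$, the one with the largest conditional expectation of $\mu_a(X)$ given the vector $\hat\mu(X)$ and the interval. Define
$$s_{\mathcal T}(G)=\sup_{\pi\in\Pi_w}P[\mathbb 1_G(\mu_{\pi^\sharp}-\mu_{\rho_{\mathcal T}})],\qquad W_{\mathcal T}=\sup_{G\text{ lower}}s_{\mathcal T}(G).$$
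Then $0\le W_\emptyset\le2r$. Adding cuts cannot decrease $\mathbb E[\mu_{\rho_{\mathcal T}}\mid\hat\mu(X)]$. So the resulting gain on G is nonnegative and nondecreasing in G.

**One step.** Suppose $W=W_{\mathcal T}>0$. The masses of lower sets form a closed subset of [0,1], and $s_{\mathcal T}$ is a Lipschitz function of the mass. So there is a lower set G of least mass with $s_{\mathcal T}(G)\ge(1-1/m)W$. Choose π such that $\pi^\sharp$ beats $\rho_{\mathcal T}$ on G by at least $(1-2/m)W$.

Group the $m^2$ intervals of π into m blocks of m consecutive intervals. One block accounts for at least $(m-2)W/m^2$ of this advantage. Add its at most m+1 cut points to $\mathcal T$. Following $\pi^\sharp$ on this block and $\rho_{\mathcal T}$ elsewhere is now an available rule. Hence the gain on G, and on every larger lower set, is at least $(m-2)W/m^2$. Lower sets of smaller mass already have shortfall below $(1-1/m)W$. The step therefore multiplies W by at most $1-(m-2)/m^2$.

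Put $k'=k-w$. After at most $k'(m-1)$ steps we have at most $k'w$ cuts and $W_{\mathcal T}\le2rc^{-k'}$. Lemma 4.1 gives the stated regret.

**The policy is a k-splice.** List the cuts as $t_1\le\dots\le t_{k'w}$, padding with ones. It suffices to recover $\nu(x)=\#\{i:x>t_i\}$ from k members. The w threshold policies at $t_{k'},t_{2k'},\dots,t_{wk'}$ reveal $\lfloor\nu/k'\rfloor$. For $l\in[k']$, the policy with cuts $t_l,t_{l+k'},\dots,t_{l+(w-1)k'}$ reveals the parity of
$$\lfloor\nu/k'\rfloor+\mathbb 1\{l\le\nu\bmod k'\}.$$
These $w+k'=k$ members determine ν. ∎

### B.4 Proof of Proposition 5.2

Let X be uniform on [0,1], with uniformly randomized actions and known propensities. Put $\alpha_j=16^{j-K}$ for $0\le j\le K$, and define $I_j$, $\ell_j$ and χ as in Appendix B.1. Set $\tau^2=(\log K)/44$ and $\delta_j=\tau/\sqrt{n\ell_j}$. For $\theta\in\{\pm1\}^K$, take Bernoulli rewards with
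$$\mu_1(x)=\tfrac14+\tfrac x2,\qquad\mu_2(x)=\mu_1(x)+\sum_j\theta_j\delta_j\chi(x)\mathbb 1\{x\in I_j\}.$$
Let $\hat\mu_1=\hat\mu_2=\mu_1$ and $r=\delta_1$. For large n, both means have slope at least 1/4 and lie in [1/4, 3/4]. They agree at each $\alpha_j$. So the assumptions hold, and the $\alpha_j$-tail of every policy is $\{X\le\alpha_j\}$.

Put $g_j=8\delta_j\ell_j/15$, so that $g_{j+1}=4g_j$. Let $q_j$ be the χ-weighted share of $I_j$ on which $\hat\pi$ takes action 2. Set $\hat\theta_j=1$ if $q_j>1/2$, and $\hat\theta_j=-1$ otherwise. If $\hat\theta_j\ne\theta_j$, comparison with the constant policy that is best on $I_j$ gives
$$R_{0,\alpha_j}(\hat\pi)\ge\frac1{\alpha_j}\Big(\frac{g_j}2-\sum_{i<j}g_i\Big)\ge\frac{g_j}{6\alpha_j}\ge\frac1{80}\sqrt{\frac{\log K}{\alpha_jn}}.$$

Consider the K vectors θ with exactly one positive entry. For $p,q\in[1/4,3/4]$, the Bernoulli Kullback–Leibler divergence is at most $\frac{16}3(p-q)^2$. So the divergence of each of these K sample laws from the law under $\theta\equiv-1$ is at most
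$$n\ell_j\cdot\tfrac12\cdot\tfrac{16}3\cdot4\delta_j^2\le\tfrac14\log K.$$
By (H5), under one of them $\hat\theta\ne\theta$ with probability at least 1/2. ∎

## C PROOF OF TECHNICAL LEMMAS

### C.1 Proof of Lemma 3.2

**Linear rules.** Put the covariate on the first coordinate axis. For $u\in I_j$, set
$$\xi(u,1,z)=\alpha_{j-1}+\tfrac12(u-\alpha_{j-1})+\tfrac12z(\alpha_j-\alpha_{j-1}).$$
Set $\xi(u,1,z)=u$ elsewhere, and take $a_{j1}=2$. A linear rule is monotone along the axis, so it splits at most one cell. The threshold at the midpoint of $I_j$ takes good actions throughout $I_j$.

**General classes.** We proceed in three steps.

*Step 1: finite VC dimension.* Since κ(Π) < ∞, we have $N_H(1/20,\Pi)<\infty$. If the sets $\{\pi=a\}$ shatter m ≥ 8 points, then (H3) gives $N_H(1/20,\Pi)\ge2^{m/8}$. So some integer v bounds their VC dimension for every a.

*Step 2: each policy separates few pairs.* A policy *separates* two points if it assigns them different actions. Call two points equivalent if no member of Π separates them. Since Π is infinite and $\mathcal A$ is finite, there are infinitely many equivalence classes. Choose pairwise inequivalent points $x_1,x_2,\dots$.

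For each increasing (v+1)-tuple of these points and each action a, choose a binary pattern that no function $\mathbb 1\{\pi=a\}$ realizes on the tuple. This colors the tuples with finitely many colors. By (H4), we may pass to a subsequence on which the omitted pattern depends only on a.

Form the pairs $(x_{2i-1},x_{2i})$. Suppose a policy π separates more than Mv pairs. Then for some a, the function $\mathbb 1\{\pi=a\}$ takes both values on each of v+1 pairs. Choosing one point from each of these pairs realizes the omitted pattern, a contradiction. So every policy separates at most Mv pairs. By inequivalence, every pair is separated by some policy.

*Step 3: blocks.* Let $w_N$ be the largest number of pairs with index at least N that a single policy separates. This is a nonincreasing sequence of positive integers, so it equals some w from an index $N_0$ on.

Choose $\pi^1$ separating w pairs with indices at least $N_0$. Choose $\pi^2$ separating w pairs beyond those, and continue up to $\pi^J$. Write the pairs of $\pi^j$ as $(x_{jh0},x_{jh1})$ for $h\in[w]$. Define
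$$a_{jh}=\pi^j(x_{jh1}),\qquad\xi(u,h,z)=(x_{jhz},u)\quad\text{for }u\in I_j,$$
and set $\xi(u,h,z)=(x_1,u)$ outside the strata. Condition 1 holds because $w_{N_0}=w$. Condition 2 holds by the choice of $a_{jh}$. ∎

### C.2 Proof of Lemma 4.1

Almost surely, every action has $\mu_a\le\hat\mu_{\max}+r$, and admissibility gives $\mu_\rho\ge\hat\mu_{\max}-3r$. Where $\pi^\sharp\ne\pi$, we have $\mu_\pi<\hat\mu_{\max}-r\le\mu_{\hat a}$. Thus
$$\mu_\pi\le\mu_{\pi^\sharp},\qquad\mu_\pi\le\mu_\rho+4r.$$

By (H1), β attains the supremum defining $\mathcal V_\alpha(\pi)$. Using the same β for ρ gives
$$\alpha\big(\mathcal V_\alpha(\pi)-\mathcal V_\alpha(\rho)\big)\le P[D],\qquad D=(\beta-\mu_\rho)_+-(\beta-\mu_\pi)_+.$$

Take $G=\{\hat\mu_{\max}<\beta-r\}$. On G every action has mean below β. So $P(G)\le P(\mu_\pi<\beta)\le\alpha$, and on G we have $D=\mu_\pi-\mu_\rho\le\mu_{\pi^\sharp}-\mu_\rho$.

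Off G we have $\mu_\rho\ge\beta-4r$, so $D\le4r$. Moreover, D > 0 requires $\mu_\rho<\min(\beta,\mu_\pi)$. In that case $\beta-4r<\mu_\pi\le\mu_\rho+4r<\beta+4r$. Adding the two regions proves the lemma. ∎

### C.3 Proof of Lemma 4.2

On (0,1], the derivative of $p(L+\log\log(e/p))$ is at least $L-1\ge0$. So ψ is nondecreasing, while $\psi(p)/\sqrt{\bar p}$ is nonincreasing. Also,
$$L+\log\log(e/\bar p)\le L+\log\log(en)\le n\underline\alpha.\tag{5}$$

Fix $p=2^{-i}\ge\underline\alpha$ with i ≥ 0. Let $\mathcal F_p$ consist of the functions $\mathbb 1_G$ and $\frac\varepsilon2\mathbb 1_G\Gamma_\rho$, where G is a lower set with $P(G)\le p$ and $\rho\in\Pi^\sharp$. These functions are bounded by 1. They vanish outside the union of these nested sets, which has mass at most p. Let $n_p$ be the number of sample points in that union.

On these points, cover Π at Hamming radius $u^2$. Cover the nested sets at the same radius, which takes at most $1+u^{-2}$ of them. The policies $\pi^\sharp$ and $\pi'^\sharp$ agree wherever π and π′ do. So $\mathcal F_p$ has an $L_2(P_n)$ cover of radius $3u\sqrt{n_p/n}$ and size at most
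$$(N_H(u^2,\Pi)+2)(1+u^{-2}).$$
By (H2) and $\mathbb E n_p\le np$,
$$\mathbb E\sup_{\phi\in\mathcal F_p}|(P_n-P)\phi|\le C(1+\kappa(\Pi))\sqrt{p/n}.$$

Apply the tail bound in (H2) with $x=\log((i+1)(i+2)/\Delta)$. We have $x\le C(L+\log\log(e/p))\le Cnp$ by (5). So the supremum is at most $C\psi(p)$, and the failure probabilities sum to at most Δ over i.

For a lower set G, round $\max(P(G),\underline\alpha)$ up to a dyadic number. This gives
$$|P_n(G)-P(G)|+\varepsilon\sup_{\rho\in\Pi^\sharp}\big|(P_n-P)[\mathbb 1_G\Gamma_\rho]\big|\le C\psi(P(G)).\tag{6}$$

Put $q=\max(P(G),\underline\alpha)$ and $\hat q=\max(P_n(G),\underline\alpha)$. By (5) and (6),
$$|q-\hat q|\le C\sqrt{q\underline\alpha}\le C\sqrt{q\hat q}.$$
Hence q and $\hat q$ are within a universal factor of each other, and so are $\psi(P(G))$ and $\psi(P_n(G))$. Both claims follow from this and (6). ∎

### C.4 Proof of Lemma 4.3

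Write $W=W(\sigma)$ and $\eta=\eta_{j_1}$. An active index attaining W is at least $j_1$, and $\eta_j$ is nondecreasing in j. Hence $\eta<W/16$. The index $j_0$ exists because $S_\pi(0)=T_\sigma(0)=0$. We consider three ranges of j.

*Case $j\le j_0$.* The charged value is unchanged, so $s_{\sigma'}(j)<W/2$.

*Case $j_0<j\le j_1$.* The only possible switch of σ′ in $[j_0,j)$ is $j_0$. So
$$T_{\sigma'}(j)\ge T_\sigma(j_0)+S_\pi(j)-S_\pi(j_0)-2\eta\ge S_\pi(j)-2\eta.$$
If $j<j_1$, the choice of $j_0$ gives $S_\pi(j)>T_\sigma(j)$, so $s_{\sigma'}(j)<W/2+2\eta$. At $j=j_1$ we get $s_{\sigma'}(j_1)\le2\eta$, and therefore
$$T_{\sigma'}(j_1)\ge T_\sigma(j_1)+W/2-2\eta.$$

*Case $j>j_1$.* The schedules agree after $j_1$, and at most one further charge is added, at $j_1$. So
$$s_{\sigma'}(j)\le s_\sigma(j)-W/2+4\eta\le s_\sigma(j).$$
If j is active for σ′, it was therefore active for σ. Then $s_\sigma(j)\le W$, which gives $s_{\sigma'}(j)\le W/2+4\eta$.

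Thus $W(\sigma')\le W/2+4\eta$. The bounds $\eta\le\eta_N$ and $\eta<W/16$ finish the proof. ∎

## D HELPER RESULTS

**(H1)** (Rockafellar & Uryasev, 2002.) The supremum defining $\mathcal V_\alpha(\rho)$ is attained at the α-quantile of $\mu_\rho(X)$. If an event E has probability α, and for some t we have $\mu_\rho\le t$ on E and $\mu_\rho\ge t$ off E, then $\alpha\mathcal V_\alpha(\rho)=\mathbb E[\mu_\rho\mathbb 1_E]$.

**(H2)** (van der Vaart & Wellner, 1996, Chapter 2; Bousquet, 2002.) Let $\mathcal F$ contain 0, and suppose $|\phi|\le1$ and $P\phi^2\le p$ for all $\phi\in\mathcal F$. Put $\Xi=\sup_{\phi\in\mathcal F}|(P_n-P)\phi|$. Then
$$\mathbb E\,\Xi\le\frac C{\sqrt n}\,\mathbb E\int_0^\infty\sqrt{\log N(u,\mathcal F,L_2(P_n))}\,du,$$
where N denotes the covering number. With probability at least $1-e^{-x}$, we have $\Xi\le2\,\mathbb E\,\Xi+C(\sqrt{px/n}+x/n)$.

**(H3)** (Varshamov–Gilbert; Tsybakov, 2009, Chapter 2.) For m ≥ 8, there are at least $2^{m/8}$ vectors in $\{0,1\}^m$ that differ pairwise in at least m/8 coordinates.

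**(H4)** (Ramsey, 1930.) Every finite coloring of the m-element subsets of ℕ is constant on the m-element subsets of some infinite set.

**(H5)** (Fano; Tsybakov, 2009, Chapter 2.) Suppose K distributions each have Kullback–Leibler divergence at most γ from a common distribution. Then every rule for identifying them errs, under one of them, with probability at least $1-(\gamma+\log2)/\log K$.

## E FURTHER DISCUSSION AND CONCLUSIONS

Under Assumptions 2.1–2.3 and the nuisance rates of Corollary 4.5, one policy can compete with Π in welfare and in CVaR at every level, at the root-n rate. When $r=n^{-1/4}$, this takes logarithmically many members in the worst case, for the extension of every infinite class with finite entropy integral. Infinitude is needed, because for a finite class the output of Algorithm 1 is always a |Π|-splice.

The lower bound is a worst case over regressions with error at most r, and a particular regression may allow fewer members. A splice need not inherit a budget or interpretability constraint that Π encodes. The guarantees concern the CVaR of the CAPE and do not cover the CVaR of realized outcomes. Whether the same number of members suffices when r is unknown remains open.
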